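# Finite sample shape properties of kernel log-density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of a kernel density estimator is examined at a fixed sample size and a fixed bandwidth. For a log-concave density and a positive log-concave kernel, its mean is shown to be concave in the evaluation point, whatever the dimension, sample size and bandwidth. If a positive constant is added before the logarithm is taken, the mean remains unimodal. A sharp curvature bound is obtained when the density and kernel are strongly log-concave. Unimodality of the density alone is shown to be insufficient. Among positive, continuous, radially non-increasing kernels, those for which the variance of the logarithm (when finite) never increases with the bandwidth are characterized. They include the normal and $t$ kernels. The results are applied to simulated log-likelihoods for linear models with log-concave errors.

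*Keywords:* Approximate likelihood inference; Dispersive order; Kernel smoothing; Log-concavity; Prékopa's theorem

## 1. Introduction

Much of our understanding of kernel density estimation rests on one exact fact: the mean of the estimator is the convolution of the target density with the kernel. Convolution preserves log-concavity (Ibragimov, 1956; Prékopa, 1973). So when the target and kernel are log-concave, any additional modes in an estimate are noise, and are absent from its mean. Scale space methods of inference are built on the shape of this mean (Chaudhuri and Marron, 2000).

Many applications use the logarithm of the estimate instead. In approximate likelihood inference (Diggle and Gratton, 1984), a log-density is estimated from simulations at each point of a parameter grid, and a smooth curve is fitted to the results. Hazelton and Cox (2016) studied bandwidth selection for this purpose. They found that the usual expansions can describe the log-density estimator very badly at small bandwidths and in the tails. Their fitted curve targets the mean of that estimator, which is not the logarithm of a convolution. This raises a question. If the log-density is concave, must the mean of its kernel estimator be concave, or can the bias create maxima that no amount of averaging will remove?

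We have not found this question in the literature. The expected logarithm of a kernel estimator has been analysed for large samples (Hall, 1987; Kristensen and Shin, 2012) and for large dimensions (Biroli and Mézard, 2024). For finite samples, the expected logarithm of a Monte Carlo average is known to increase with the sample size and to be monotone for the convex order (Burda et al., 2016; Mattei and Frellsen, 2022). Those results do not describe its shape. Pivovarov and Rebollo Bueno (2019) proved a stochastic Prékopa–Leindler inequality, but their random functions are log-concave by construction. A kernel estimate has a bump at every sufficiently isolated observation.

We answer the question in Section 2. For a log-concave density and a positive log-concave kernel, the mean is concave at every sample size and every fixed bandwidth. In fact all power means of the density estimator of order $s\le 1$ are log-concave. The classical result is the case $s=1$, and the statement fails for every $s>1$.

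In Section 3 we use the same method to study the bandwidth. The familiar rule that more smoothing gives less variance is false in general on the raw scale. On the log scale we show that it is exact for the normal kernel, at every density for which the variance is finite, and we determine which positive, continuous, radially non-increasing kernels share this property. Section 4 gives consequences for approximate likelihood inference in linear models.

## 2. The mean of the kernel log-density estimator

Let $X_1,\dots,X_n$ be independent, with density $f$ on $\mathbb R^d$. For a bounded probability density $K$ and a non-random bandwidth $h>0$, write $K_h(x)=h^{-d}K(x/h)$ and
$$\hat f_h(x)=\frac1n\sum_{i=1}^n K_h(x-X_i).$$
We consider the plain and modified log-density estimators
$$\tilde\psi_h(x)=\log \hat f_h(x),\qquad \hat\psi_h(x)=\log(\hat f_h(x)+c),\quad c>0.$$
Hazelton and Cox (2016) introduced the second, with $c=e^{-n}$, to ensure finite moments. Define
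$$m(x)=\mathsf E[\tilde\psi_h(x)],\qquad m_c(x)=\mathsf E[\hat\psi_h(x)],\qquad M_s(x)=\big(\mathsf E[\hat f_h(x)^s]\big)^{1/s}\quad(s\ne0),$$
with $M_s(x)=0$ if $s<0$ and the expectation is infinite. Concave functions may take the value $-\infty$, and a non-negative function is log-concave if its logarithm is concave. For the normal kernel and log-concave $f$, all moments of $\tilde\psi_h(x)$ are finite.

**Theorem 1.** *Let $n\ge1$ and $h>0$, and assume that*

(A1) *$f$ is log-concave;*

(A2) *$K$ is log-concave.*

*Then $m_c-\log c$ is log-concave for every $c>0$, and $M_s$ is log-concave for $0<s\le1$. If in addition*

(A3) *$K$ is positive everywhere,*

*then $m$ is concave, and $M_s$ is log-concave for $s<0$.*

Appendix A contains the proof. No symmetry of $K$ is needed, so fixed bandwidth matrices are included. The first part covers the Epanechnikov and uniform kernels. For the estimator of Hazelton and Cox, it says that $n+\mathsf E[\hat\psi_h(x)]$ is log-concave in $x$. A non-constant function on $\mathbb R^d$ that is bounded below cannot be concave, but the modified estimator keeps the main practical benefit of concavity.

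**Corollary 1.** *Under* (A1) *and* (A2)*, each set $\{x:m_c(x)\ge a\}$ is convex. Every local maximum of $m_c$ with value above $\log c$ is a global maximum.*

The idea of the proof is to add an independent standard Gumbel variable $G$ to the estimator. This gives
$$\tilde\psi_h(x)+G\ \overset{d}{=}\ q_U(x),\tag{1}$$
where $U$ has a Beta$(1,n)$ distribution and $q_p(x)$ is the upper $p$-quantile of $\log(K_h(x-X_1)/n)+G$. Eq. (1) is a form of the Gumbel-max identity (see Balog et al., 2017), and an equivalent Laplace transform device appears in Derrida (1981). Its value here is that the law of $U$ does not depend on $x$ or $h$, while $q_p$ involves a single observation. We can then prove concavity of $q_p$ in the way that Prékopa (1971) proved convexity of chance constraints.

The method also controls the curvature.

**Theorem 2.** *Assume* (A3)*, and that*

(A4) *$f(y)\exp(y^{\mathsf T}\Sigma^{-1}y/2)$ and $K_h(y)\exp(y^{\mathsf T}H^{-1}y/2)$ are log-concave, for positive definite matrices $\Sigma$ and $H$.*

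*Then $m(x)+\frac12x^{\mathsf T}(\Sigma+H)^{-1}x$ is concave for every $n\ge1$.*

This is also proved in Appendix A. It extends to finite samples the preservation of strong log-concavity by convolution (see Saumard and Wellner, 2014).

No larger matrix works for all $n$. To see this, take $f$ and $K_h$ to be normal with covariance matrices $\Sigma$ and $H$. The bounds
$$n^{-1}\sum_i\log K_h(x-X_i)\le\tilde\psi_h(x)\le\log\sup K_h$$
give uniform integrability. Hence $m\to\log(f*K_h)$ as $n\to\infty$, and the limit has Hessian $-(\Sigma+H)^{-1}$.

Our next result, proved in Appendix B, rules out three natural extensions of Theorem 1.

**Theorem 3.** *Let $d=1$ and let $K$ be the standard normal density.*

(i) *For every $n\ge2$ there are a unimodal density $f$ and a bandwidth $h$ such that neither $m$ nor $m_c$, with $c=e^{-n}$, is unimodal.*

(ii) *If $f$ is standard exponential, then $M_s$ is not log-concave for any $s>1$, $n\ge2$ and $h>0$.*

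(iii) *Let $h(\cdot)$ be a positive, non-constant, twice continuously differentiable function on $\mathbb R$. For every $n\geq1$ there is a normal density $f$ such that $x\mapsto\mathsf E[\tilde\psi_{h(x)}(x)]$ is not concave.*

Part (i) marks a real difference between the two scales. With a normal kernel, $\mathsf E[\hat f_h]$ is unimodal for every unimodal $f$ (Ibragimov, 1956). The logarithm can therefore create systematic spurious modes, and log-concavity of the target prevents them.

## 3. The effect of the bandwidth

### 3.1. General theory

Define the Jensen gap $J_h(x)=\log(f*K_h)(x)-m(x)\ge0$. When $f(x)>0$,
$$\mathsf{MSE}(\tilde\psi_h(x))=\left(\log\frac{(f*K_h)(x)}{f(x)}-J_h(x)\right)^2+\mathsf{Var}(\tilde\psi_h(x)).\tag{2}$$
The gap and the variance are the two terms in (2) that are due to sampling.

**Theorem 4.** *Fix $n\ge1$ and $x\in\mathbb R^d$, and assume that*

(A5) *$K(y)=\kappa(\|y\|)$, where $\kappa$ is positive, continuous and non-increasing on $[0,\infty)$;*

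(A6) *$\rho\mapsto\log\kappa(e^\rho)$ is concave.*

*Let $f$ be any density, and let $h_1<h_2$ be bandwidths at which $\tilde\psi_h(x)$ has a finite second moment. Then*
$$\mathsf{Var}(\tilde\psi_{h_1}(x))\ge\mathsf{Var}(\tilde\psi_{h_2}(x)),\qquad J_{h_1}(x)\ge J_{h_2}(x).$$
*Conversely, if* (A5) *holds but* (A6) *fails, then the variance inequality fails for some compactly supported density and some $h_1<h_2$.*

The proof is given in Appendix C. Condition (A6) holds for all positive radially symmetric log-concave kernels, and for $t$ kernels. The convex order comparisons used for Jensen gaps by Mattei and Frellsen (2022) do not give the variance inequality, since the variance of a logarithm need not respect that order (Foster and Ok, 1999). We combine (1) with the dispersive order instead.

Theorem 4 does not extend to the modified estimator. For bounded $f$ and the normal kernel, $\hat f_h(x)\to0$ almost surely as $h\to0$, while its mean stays bounded. Hence $\hat\psi_h(x)\to\log c$ in mean square, and its variance tends to zero.

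At a centre of symmetry we can also describe the whole of the bias.

**Theorem 5.** *Assume* (A1), (A5) *and* (A6)*, and suppose that $f(x+y)=f(x-y)$ for all $y$. For every $n\ge1$, the bias of $\tilde\psi_h(x)$ is non-positive and is a concave function of $\log h$. In particular, the squared bias is convex in $\log h$.*

The proof, in Appendix D, uses an inequality of Cordero-Erausquin and Rotem (2023).

### 3.2. The normal model

Hazelton and Cox (2016, Fig. 1) used standard normal targets to illustrate how the estimator deteriorates at small bandwidths and in the tails. For the two sampling terms in (2), both effects are exactly monotone.

**Corollary 2.** *Let $f$ and $K$ be standard normal densities on $\mathbb R^d$. For every $n\ge1$, both $\mathsf{Var}(\tilde\psi_h(x))$ and $J_h(x)$ are non-increasing in $h$ and non-decreasing in $\|x\|$. Moreover, $J_h$ is convex in $x$.*

See Appendix C for the proof. The raw estimator is less well behaved, even in this model. For $d=1$, writing $\phi(\cdot\,;v)$ for the $N(0,v)$ density,
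$$n\,\mathsf{Var}(\hat f_h(x))=\frac{\phi(x;1+h^2/2)}{2\sqrt\pi\,h}-\phi(x;1+h^2)^2.$$
At $x=3$, one of the points used by Hazelton and Cox, this rises from about $0.00363$ at $h=0.7$ to about $0.00369$ at $h=1$.

## 4. Approximate likelihood inference for linear models

### 4.1. Overview

Suppose that $y_j=A_j\theta+\varepsilon_j$ for $j=1,\dots,N$, where the matrices $A_j$ are known and the errors are independent with log-concave density $f$. The likelihood can be intractable even though simulation is feasible. For example, the error might be a low-dimensional linear summary of a high-dimensional log-concave vector.

Given simulated errors $\varepsilon_{j1},\dots,\varepsilon_{jn}$, the approximate log-likelihood is
$$\tilde\ell(\theta)=\sum_{j=1}^N\log\Big(\frac1n\sum_{i=1}^nK_h(y_j-A_j\theta-\varepsilon_{ji})\Big).$$
Expectations below are over the simulations, with the data held fixed. Thus $\mathsf E[\tilde\ell(\theta)]=\sum_j m(y_j-A_j\theta)$. This is the regression function for a smoother fitted over a parameter grid.

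### 4.2. Results

**Corollary 3.** *Under* (A1)–(A3)*, $\mathsf E[\tilde\ell(\theta)]$ is concave for every dataset, $n$ and $h$. If $K$ is standard normal and $f$ satisfies the condition in* (A4)*, then*
$$\sum_jA_j^{\mathsf T}(\Sigma+h^2I)^{-1}A_j\ \preceq\ -\mathrm{Hess}\,\mathsf E[\tilde\ell(\theta)]\ \preceq\ h^{-2}\sum_jA_j^{\mathsf T}A_j.\tag{3}$$

**Proof.** Concavity follows from Theorem 1. For the normal kernel,
$$\mathrm{Hess}\,\tilde\psi_h(x)=-h^{-2}I+h^{-4}C(x),$$
where $C(x)$ is the covariance matrix of the sample points under weights proportional to $K_h(x-X_i)$. We have $0\preceq C(x)\preceq\sum_i\|X_i\|^2I$, and this bound is integrable. That justifies differentiation under the expectation and gives the upper bound in (3). Theorem 2 gives the lower bound. □

Thus simulation bias cannot introduce a non-global local maximum in these models, even with very few simulations per parameter value. For a single observation, Corollary 1 gives the same protection for the modified estimator, at all values above $\log c$.

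There is also a consequence for testing. Take $N=1$, $A_1=I$, $N(0,\Sigma)$ errors and the standard normal kernel. The exact maximum likelihood estimate is $y_1$, and the approximate likelihood ratio statistic for $\theta=\theta_0$ is $\tilde D=2(\tilde\ell(y_1)-\tilde\ell(\theta_0))$. Put $\delta=y_1-\theta_0$. Since $m$ is even, integrating (3) gives
$$\delta^{\mathsf T}(\Sigma+h^2I)^{-1}\delta\ \le\ \mathsf E[\tilde D]\ \le\ h^{-2}\|\delta\|^2.$$
The lower bound is the limit of $\tilde D$ as $n\to\infty$, and the upper bound is attained at $n=1$. The exact statistic is $\delta^{\mathsf T}\Sigma^{-1}\delta$. In this model the two sources of bias therefore always oppose each other: smoothing lowers the statistic, and finite simulation raises its mean.

## 5. Discussion

Although standard expansions can fail for kernel log-density estimators, some qualitative properties hold without approximation. For a log-concave target and a positive log-concave kernel, the mean is concave. For the normal kernel, the variance (when finite) is monotone in the bandwidth whatever the target.

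Our shape results require a bandwidth that is common to all evaluation points. They hold conditionally if it is selected from an independent pilot run. They do not cover a separate data-driven choice at each parameter value, and Theorem 3(iii) shows that even deterministic variation can destroy concavity. Nor do they cover nonlinear simulators such as the coalescent model of Hazelton and Cox (2016), although Theorem 4 does not need linearity.

It remains open whether the mean squared error has a unique minimizing bandwidth in the setting of Theorem 5. That theorem deals with the squared bias, but for the variance we have proved only monotonicity.

## Appendix A. Proof of Theorems 1 and 2

We use the theorem of Prékopa (1973): if $F(x,y)$ is jointly log-concave, then $\int F(x,y)\,dy$ is log-concave in $x$.

Throughout the appendices, $G$ is independent of the data and $\mathbb P(G\le t)=\exp(-e^{-t})$. Its density $g(t)=\exp(-t-e^{-t})$ is log-concave. Its mean is Euler's constant $\gamma$, its variance is $\pi^2/6$, and $\mathsf E[e^{sG}]=\Gamma(1-s)$ for $s<1$. The variable $U$ satisfies $\mathbb P(U\ge p)=(1-p)^n$ for $0\le p\le1$.

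**Lemma 1.** *Let $W_1,\dots,W_n$ be independent, identically distributed, bounded and non-negative, with sum $S$. Put $u(t)=\mathsf E[1-\exp(-e^{-t}W_1)]$. Then*
$$\mathsf E[1-\exp(-e^{-t}S)]=1-(1-u(t))^n.\tag{A.1}$$
*If $W_1>0$ almost surely, then $u(t)=\mathbb P(\log W_1+G>t)$ is a continuous, strictly decreasing map of $\mathbb R$ onto $(0,1)$. Its inverse $p\mapsto q_p$ satisfies $\log S+G\overset d=q_U$. Consequently*
$$\mathsf E[\log S]=\mathsf E[q_U]-\gamma,\qquad \Gamma(1-s)\,\mathsf E[S^s]=\mathsf E[e^{sq_U}]\quad(s<1),\tag{A.2}$$
*and $\mathsf{Var}(\log S)=\mathsf{Var}(q_U)-\pi^2/6$ when $\log S$ has a finite second moment.*

**Proof.** Eq. (A.1) follows from independence. The properties of $u$ follow by conditioning on $W_1$ and using dominated convergence. Finally,
$$\mathbb P(\log S+G\le t)=\mathsf E[\exp(-e^{-t}S)]=(1-u(t))^n=\mathbb P(U\ge u(t))=\mathbb P(q_U\le t).\qquad\square$$

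**Lemma 2.** *Assume* (A1)*. Let $w\ge0$ be such that $f(y)w(x,y)$ is jointly log-concave. Then*
$$u(x,t)=\mathsf E[1-\exp(-e^{-t}w(x,X_1))]\qquad\text{and}\qquad v(x,t)=1-(1-u(x,t))^n$$
*are jointly log-concave in $(x,t)$.*

**Proof.** Let $k(z)=1-\exp(-e^z)$. The derivative
$$(\log k)'(z)=\frac{e^z}{\exp(e^z)-1}$$
is decreasing and lies in $(0,1)$. Therefore
$$\Lambda(\alpha,\beta)=\alpha+\log k(\beta-\alpha)$$
is concave on $\mathbb R^2$ and increasing in each argument.

Put $\alpha=\log f(y)$ and $\beta=\log(f(y)w(x,y))-t$. Both are concave in $(x,t,y)$. The integrand defining $u$ is $f(y)\{1-\exp(-e^{-t}w(x,y))\}$. It equals $e^{\Lambda(\alpha,\beta)}$ on the convex set where $\beta>-\infty$, and it vanishes elsewhere. It is thus log-concave, and so is $u$ by Prékopa's theorem.

Next let $b(p)=1-(1-p)^n$. For $0<p<1$,
$$\frac{p\,b'(p)}{b(p)}=\frac{n}{\sum_{j=0}^{n-1}(1-p)^{-j}},$$
which is positive and non-increasing. So $\tau\mapsto\log b(e^\tau)$ is increasing and concave on $(-\infty,0]$. It follows that $v=b(u)$ is log-concave. □

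Now let $Q$ be a real function for which $f(y)K_h(x-y)e^{Q(x)}$ is jointly log-concave. Apply the lemmas with $w(x,y)=n^{-1}K_h(x-y)e^{Q(x)}$ and $W_i=w(x,X_i)$, so that $S=e^{Q(x)}\hat f_h(x)$. Under (A3), for each $p\in(0,1)$ the set
$$\{(x,t):t\le q_p(x)\}=\{(x,t):u(x,t)\ge p\}$$
is convex. Hence $q_p$ is concave, and (A.2) shows that
$$m(x)+Q(x)=\mathsf E[q_U(x)]-\gamma\quad\text{is concave.}\tag{A.3}$$
The expectation exists in $[-\infty,\infty)$ because $S$ is bounded for each $x$.

**Proof of Theorem 1.** Under (A1) and (A2) we may take $Q=0$. For $z\ge0$ and $0<s<1$, Frullani's integral and the gamma integral give
$$\log(1+z/c)=\int_{\mathbb R}\{1-\exp(-e^{-t}z)\}\exp(-ce^{-t})\,dt,$$
$$z^s=\frac{s}{\Gamma(1-s)}\int_{\mathbb R}\{1-\exp(-e^{-t}z)\}\,e^{st}\,dt.$$
By Tonelli's theorem and (A.1),
$$m_c(x)-\log c=\int_{\mathbb R} v(x,t)\exp(-ce^{-t})\,dt,\qquad M_s(x)^s=\frac{s}{\Gamma(1-s)}\int_{\mathbb R} v(x,t)\,e^{st}\,dt.$$
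Both integrands are jointly log-concave by Lemma 2, so Prékopa's theorem applies. It applies directly to $M_1=f*K_h$.

Under (A3), concavity of $m$ is (A.3). For $s<0$, each function $e^{sq_p(x)}$ is log-convex, and so is $\mathsf E[e^{sq_U(x)}]$ by Hölder's inequality. By (A.2), $M_s$ is log-concave. □

**Proof of Theorem 2.** Condition (A4) implies (A1). Take $Q(x)=\frac12x^{\mathsf T}(\Sigma+H)^{-1}x$ and $B=\Sigma(\Sigma+H)^{-1}$. Completing the square gives
$$y^{\mathsf T}\Sigma^{-1}y+(x-y)^{\mathsf T}H^{-1}(x-y)-2Q(x)=(y-Bx)^{\mathsf T}(\Sigma^{-1}+H^{-1})(y-Bx),$$
which is convex in $(x,y)$. Together with (A4), this shows that $f(y)K_h(x-y)e^{Q(x)}$ is jointly log-concave. The result follows from (A.3). □

## Appendix B. Proof of Theorem 3

**Part (i).** Put $V(x)=\mathsf E[\min_i(x-X_i)^2]$. An average of $n$ positive terms lies between the largest term and $1/n$ times that term, so
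$$\big|2h^2\{m(x)-\log K_h(0)\}+V(x)\big|\le2h^2\log n.\tag{B.1}$$
We first construct a distribution for which $V$ has a strict local maximum.

Place mass $\frac12-\epsilon$ at zero, mass $\frac12$ uniformly on $(0,1]$, and mass $\epsilon$ uniformly on $(1,1+L]$. Write $\bar F$ for the survival function. For $0<x<\frac12$, the probability $\mathbb P(|X_1-x|>r)$ equals $1-r$ if $r<x$, and equals $\bar F(x+r)$ otherwise. Hence
$$V(x)=\int_0^x2r(1-r)^n\,dr+\int_{2x}^\infty2(y-x)\bar F(y)^n\,dy.$$
Differentiation gives $V'(x)=P_\epsilon(x)-2\epsilon^nL/(n+1)$, where
$$P_\epsilon(x)=2x(1-x)^n-4x\big(\epsilon+\tfrac12-x\big)^n-\frac4{n+1}\Big\{\big(\epsilon+\tfrac12-x\big)^{n+1}-\epsilon^{n+1}\Big\}.$$

For $n\ge2$ we have $P_0(\frac12)=2^{-n}>0$ and $P_0'(\frac12)=(1-n)2^{1-n}<0$. We can therefore fix $x_1\in(0,\frac12)$ with $P_0(x_1)>0>P_0'(x_1)$. These inequalities persist for small $\epsilon>0$. Set
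$$L=\frac{(n+1)P_\epsilon(x_1)}{2\epsilon^n},$$
and take $\epsilon<\frac12$ small enough that $L\ge1$. Then $V'(x_1)=0>V''(x_1)$. So there are $x_0<x_1<x_2$ with
$$V(x_1)>\max\{V(x_0),V(x_2)\}.$$

Now spread the atom uniformly over $[-\eta,0]$. The observations are bounded and move by at most $\eta$, so this inequality persists for small $\eta$. The successive values of the resulting density are $(\frac12-\epsilon)/\eta$, $\frac12$ and $\epsilon/L$. It is therefore unimodal for small $\eta$.

By (B.1), $m(x_1)<\min\{m(x_0),m(x_2)\}$ for small $h$. Since $m_c\downarrow m$ as $c\downarrow0$, the same holds for $m_c$ with some $c>0$. Finally, multiply the data, the three points and $h$ by $\sigma=ce^n$. This divides $\hat f_h$ by $\sigma$, and
$$\log(\hat f_h/\sigma+e^{-n})=\log(\hat f_h+c)-\log\sigma.$$
The rescaled example has both required properties.

**Part (ii).** Put $W_i=K_h(x-X_i)$, $T=\sum_iW_i$ and $\Phi(x)=e^x\mathsf E[T^s]$. It suffices to show that $\Phi$ is not log-concave. For $r>0$ let $L_r=\int e^zK_h(z)^r\,dz$. As $x\to\infty$, the normal tail gives
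$$e^x\,\mathsf E[W_1^r]=\int_{-\infty}^xe^zK_h(z)^r\,dz=L_r-o(e^{-x}).\tag{B.2}$$

Let $W^*\ge W^{**}$ be the two largest terms of $T$. Then $T\le W^*+(n-1)W^{**}\le nW^*$, and the mean value theorem gives
$$T^s\le\sum_iW_i^s+sn^s\sum_{i\ne j}W_i^{s-1}W_j.$$
By (B.2) and independence, $\Phi(x)\le nL_s+O(e^{-x})$.

In the other direction,
$$T^s-\sum_iW_i^s\ge(W_1+W_2)^s-W_1^s-W_2^s.$$
The right side is non-negative and increasing in $W_1$ and $W_2$. It is at least $(2^s-2)K_h(1)^s$ when $X_1$ and $X_2$ both lie in $[x-1,x+1]$. For $x\ge1$ this event has probability at least $e^{-2x}$. Therefore
$$\Phi(x)\ge nL_s+(2^s-2)K_h(1)^se^{-x}-o(e^{-x}).$$

So $\Phi(x)\to nL_s$, and $\Phi(x)>nL_s$ for large $x$. A concave function with a finite limit at $+\infty$ is non-decreasing and cannot exceed that limit. Hence $\log\Phi$ is not concave.

**Part (iii).** Suppose that the mean is concave for every normal density. Take $X_i=y+\sigma Z_i$, with the $Z_i$ standard normal, and let $\sigma\to0$. By dominated convergence,
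$$x\mapsto\log h(x)+\frac{(x-y)^2}{2h(x)^2}$$
is convex for every $y$. Put $z=(x-y)/h(x)$ and $a=hh''+(h')^2=(h^2)''/2$. Multiplying the second derivative by $h^2$, we obtain
$$(1-2zh')^2+a(1-z^2)-2(h')^2\ge0\qquad\text{for all }x,z\in\mathbb R.\tag{B.3}$$
Where $h'\ne0$, the choice $z=1/(2h')$ gives
$$a\left(1-\frac1{4(h')^2}\right)>0.\tag{B.4}$$

Thus $|h'|$ never equals $\frac12$. It cannot exceed $\frac12$ everywhere, because $h$ is positive on $\mathbb R$. By continuity $|h'|<\frac12$ everywhere, and (B.4) gives $a<0$ wherever $h'\ne0$. Where $h'=0$, letting $z\to\infty$ in (B.3) gives $a\le0$. So $h^2$ is positive and concave on $\mathbb R$, and hence constant. This is a contradiction. □

## Appendix C. Proof of Theorem 4 and Corollary 2

The first step of the next proof shows that adding $G$ preserves the dispersive order. This is a case of a theorem of Lewis and Thompson (1981), and we include the short argument.

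**Lemma 3.** *Let $R_1,\dots,R_n$ be independent copies of a random variable $R$ with values in an interval. Let $y_1,y_2$ be real functions on that interval, bounded above, such that $y_2$ and $y_1-y_2$ are non-increasing. Put $S_j=\sum_i\exp(y_j(R_i))$, and suppose that each $\log S_j$ has a finite second moment. Then*
$$\mathsf{Var}(\log S_1)\ge\mathsf{Var}(\log S_2),\qquad \log\mathsf E[S_1]-\mathsf E[\log S_1]\ge\log\mathsf E[S_2]-\mathsf E[\log S_2].$$

**Proof.** Let $u_j$ and $q^{(j)}_p$ be given by Lemma 1, and put $\Delta(p)=q_p^{(1)}-q_p^{(2)}$. We first show that $\Delta$ is non-increasing. Fix $p<p'$, set $a=\Delta(p')$, and define
$$\zeta(z)=\mathbb P(y_1(R)-a>z)-\mathbb P(y_2(R)>z).$$

Suppose that $\zeta(z)>0>\zeta(z')$ for some $z<z'$. Then there exist $r$ and $r'$ with
$$y_1(r)-a>z\ge y_2(r),\qquad y_2(r')>z'\ge y_1(r')-a.$$
Since $y_2(r')>y_2(r)$, we have $r'<r$. But $(y_1-y_2)(r')<a<(y_1-y_2)(r)$, a contradiction. So there is $z_0\in[-\infty,\infty]$ such that $\zeta\le0$ to its left and $\zeta\ge0$ to its right.

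For every $t$,
$$u_1(t+a)-u_2(t)=\int\zeta(z)g(t-z)\,dz,\tag{C.1}$$
and this vanishes at $t_0=q_{p'}^{(2)}$. Take $t=q_p^{(2)}>t_0$. If $z_0$ is infinite, then $\zeta=0$ almost everywhere and (C.1) vanishes. Otherwise, note that the ratio
$$\lambda(z)=\frac{g(t-z)}{g(t_0-z)}=\exp\{t_0-t+e^z(e^{-t_0}-e^{-t})\}$$
is increasing. So (C.1) equals
$$\int\zeta(z)\{\lambda(z)-\lambda(z_0)\}g(t_0-z)\,dz\ge0.$$
In either case $u_1(q_p^{(2)}+a)\ge p$, which says that $\Delta(p)\ge\Delta(p')$.

Two non-increasing functions of $U$ have non-negative covariance. Since $q_U^{(1)}=q_U^{(2)}+\Delta(U)$, it follows that $\mathsf{Var}(q_U^{(1)})\ge\mathsf{Var}(q_U^{(2)})$. Lemma 1 gives the first assertion.

For $0<s<1$, the same association inequality and Jensen's inequality give
$$\mathsf E\big[e^{sq_U^{(1)}}\big]\ge\mathsf E\big[e^{sq_U^{(2)}}\big]\,\mathsf E\big[e^{s\Delta(U)}\big]\ge\mathsf E\big[e^{sq_U^{(2)}}\big]\,e^{s\mathsf E[\Delta(U)]}.$$
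By (A.2), this reads
$$\log\mathsf E[S_1^s]-s\,\mathsf E[\log S_1]\ge\log\mathsf E[S_2^s]-s\,\mathsf E[\log S_2].$$
Letting $s\uparrow1$ gives the second assertion. □

**Proof of Theorem 4.** Write $\omega(\rho)=\log\kappa(e^\rho)$. Take $R=\|X_1-x\|$, which is positive almost surely, and
$$y_j(r)=\omega(\log r-\log h_j)-\log(nh_j^d).$$
Then $S_j=\hat f_{h_j}(x)$. The function $y_2$ is non-increasing by (A5). Up to a constant, $y_1-y_2$ is an increment of $\omega$ over an interval of length $\log(h_2/h_1)$, so it is non-increasing by (A6). Lemma 3 gives both inequalities.

For the converse, suppose that the continuous function $\omega$ is not concave. Then it is not midpoint concave, so there are $\rho$ and $b>0$ with
$$\omega(\rho)-\omega(\rho+b)<\omega(\rho-b)-\omega(\rho).$$
Let $X_1$ take two values with equal probability, at distances $r=e^\rho$ and $r'=e^{\rho+b}$ from $x$. The ratio $\tau(h)=\kappa(r/h)/\kappa(r'/h)$ then satisfies $1\le\tau(1)<\tau(e^b)$.

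Up to an additive constant, $\tilde\psi_h(x)=\log\{n+Z(\tau(h)-1)\}$, where $Z$ is binomial$(n,\frac12)$. For $j>i$, the ratio
$$\frac{n+j(\tau-1)}{n+i(\tau-1)}$$
is at least one and is strictly increasing in $\tau\ge1$. The variance is half the mean squared difference of two independent copies, so it too is strictly increasing in $\tau$. It is therefore larger at $h=e^b$ than at $h=1$. By bounded convergence, this remains true when the two atoms are spread over sufficiently small balls. □

**Proof of Corollary 2.** Monotonicity in $h$ is Theorem 4. Since $\log(f*K_h)(x)$ equals a constant minus $\|x\|^2/\{2(1+h^2)\}$, convexity of $J_h$ is Theorem 2.

Put $\mu=\|x\|$. The distribution function of $\|X_1-x\|$ is
$$F(r,\mu)=\int_{\|y\|\le r}f(y-\mu e_1)\,dy,$$
where $e_1$ is the first coordinate vector. Let $r_p(\mu)$ be its $p$-quantile. Implicit differentiation and the divergence theorem give
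$$\frac{\partial r_p}{\partial\mu}=-\frac{\partial F/\partial\mu}{\partial F/\partial r}=\xi(\mu r_p),\qquad \xi(z)=\frac{\int\vartheta_1e^{z\vartheta_1}\,d\vartheta}{\int e^{z\vartheta_1}\,d\vartheta},$$
where the integrals are over the unit sphere. We have $\xi(0)=0$, and $\xi'\ge0$ because it is a variance. Hence $\partial r_p^2/\partial\mu=2r_p\,\xi(\mu r_p)$ is non-decreasing in $p$.

For $\mu_1>\mu_2$, it follows that $r_p(\mu_1)^2-r_p(\mu_2)^2$ is non-decreasing in $p$. Apply Lemma 3 with $R$ uniform on $(0,1)$ and $y_j(p)=\log(K_h(0)/n)-r_p(\mu_j)^2/(2h^2)$. □

## Appendix D. Proof of Theorem 5

A symmetric log-concave density is largest at its centre. By Jensen's inequality, $m(x)\le\log(f*K_h)(x)\le\log f(x)$, so the bias is non-positive.

Corollary 2 of Cordero-Erausquin and Rotem (2023) states that, for an even log-concave measure $\nu$ and a centred ellipsoid $\mathcal E$, the map $\rho\mapsto\nu(e^\rho\mathcal E)$ is log-concave on $\mathbb R$. With $R_i=\|X_i-x\|$, it follows that
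$$P(\rho)=\mathbb P(\log R_1<\rho)$$
is log-concave. It is also non-decreasing.

Let $\omega(\rho)=\log\kappa(e^\rho)$, which is concave, non-increasing and tends to $-\infty$ as $\rho\to\infty$. Define $\chi(y)=\sup\{\rho:\omega(\rho)>y\}$, with $\sup\emptyset=-\infty$. Then $\omega(\rho)>y$ if and only if $\rho<\chi(y)$. The set $\{(\rho,y):\omega(\rho)>y\}$ is convex, so $\chi$ is concave.

Put $\eta=\log h$ and apply Lemma 1 with $W_i=\kappa(R_ie^{-\eta})$. Conditioning on $G$ gives
$$u(\eta,t)=\mathbb P\{\omega(\log R_1-\eta)+G>t\}=\int P\big(\eta+\chi(t-z)\big)g(z)\,dz,$$
where $P(-\infty)=0$. The integrand is jointly log-concave in $(\eta,t,z)$. By Prékopa's theorem $u$ is log-concave, and so each $q_p(\eta)$ is concave, as in Appendix A. Therefore
$$\mathsf E[\tilde\psi_{e^\eta}(x)]=\mathsf E[q_U(\eta)]-\gamma-\log n-d\eta$$
is concave in $\eta$. Finally, the square of a non-positive concave function is convex. □

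## References

Balog, M., Tripuraneni, N., Ghahramani, Z., Weller, A., 2017. Lost relatives of the Gumbel trick. Proc. Mach. Learn. Res. 70, 371–379.

Biroli, G., Mézard, M., 2024. Kernel density estimators in large dimensions. arXiv:2408.05807.

Burda, Y., Grosse, R., Salakhutdinov, R., 2016. Importance weighted autoencoders. In: International Conference on Learning Representations. arXiv:1509.00519.

Chaudhuri, P., Marron, J.S., 2000. Scale space view of curve estimation. Ann. Statist. 28, 408–428.

Cordero-Erausquin, D., Rotem, L., 2023. Improved log-concavity for rotationally invariant measures of symmetric convex sets. Ann. Probab. 51, 987–1003.

Derrida, B., 1981. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24, 2613–2626.

Diggle, P.J., Gratton, R.J., 1984. Monte Carlo methods of inference for implicit statistical models (with discussion). J. R. Stat. Soc. Ser. B 46, 193–227.

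Foster, J.E., Ok, E.A., 1999. Lorenz dominance and the variance of logarithms. Econometrica 67, 901–907.

Hall, P., 1987. On Kullback–Leibler loss and density estimation. Ann. Statist. 15, 1491–1519.

Hazelton, M.L., Cox, M.P., 2016. Bandwidth selection for kernel log-density estimation. Comput. Statist. Data Anal. 103, 56–67.

Ibragimov, I.A., 1956. On the composition of unimodal distributions. Theory Probab. Appl. 1, 255–260.

Kristensen, D., Shin, Y., 2012. Estimation of dynamic models with nonparametric simulated maximum likelihood. J. Econometrics 167, 76–94.

Lewis, T., Thompson, J.W., 1981. Dispersive distributions, and the connection between dispersivity and strong unimodality. J. Appl. Probab. 18, 76–90.

Mattei, P.-A., Frellsen, J., 2022. Uphill roads to variational tightness: monotonicity and Monte Carlo objectives. arXiv:2201.10989.

Pivovarov, P., Rebollo Bueno, J., 2019. A stochastic Prékopa–Leindler inequality for log-concave functions. arXiv:1912.06904.

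Prékopa, A., 1971. Logarithmic concave measures with application to stochastic programming. Acta Sci. Math. (Szeged) 32, 301–316.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Saumard, A., Wellner, J.A., 2014. Log-concavity and strong log-concavity: a review. Stat. Surv. 8, 45–114.
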